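# Exact Separate Random Number Generation from Correlated Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Several terminals observe correlated, nonconstant i.i.d. sources with finite alphabets and a known joint law. With no communication and no other randomness, each must turn its own source into a stream of bits, and all bits of all streams must be exactly fair and exactly independent. We determine the rate region of this problem for any number of terminals. It arises from the known region for vanishing statistical distance when each joint entropy is replaced by an optimal transport cost, the least cross-entropy of a coupling of the marginals. For two fair signs with correlation $\rho$, the optimal sum rate is $2-\log_2(1+|\rho|)$. The construction repairs random-bin maps with a short shared seed and then removes the seed by private shuffling. For two terminals with known marginals, we show that a finite list of possible joint laws costs no more than its worst member, whereas for two fair signs every infinite list reduces the sum rate to that of time sharing. We also find the region when the exact outputs must be nearly independent of memoryless side information at a tester.

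## 1 Introduction

Von Neumann's rule for tossing a biased coin in pairs [1] produces perfectly fair bits, and Elias [2] showed that this perfection costs nothing in rate. Later work on random number generation follows two lines, according to the error that is tolerated.

The first line tolerates none. It uses variable-length algorithms and covers Markov sources, efficient implementations and arbitrary target distributions [3]–[6]. In these works one processor sees the whole source.

The second line asks only that the statistical distance from the uniform law vanish [7]. This criterion suits random binning, so it extends to terminals that process correlated sources separately. For memoryless sources $X_1,\dots,X_m$, the achievable rates are those with
$$\sum_{i\in S}R_i\le H(X_S)\quad\text{for every nonempty set $S$ of terminals.}\tag{1}$$
This dual of the Slepian–Wolf theorem comes from the work of Oohama [8], of Yassaee, Aref and Gohari [9], and of Yang [10]. The last paper treats general sources with side information at a tester and applies the result to lotteries.

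Can separate terminals meet von Neumann's standard, and at what rates? They can certainly take turns, each discarding the samples of the others' turns. For two fair signs with correlation $\rho\neq0$, this gives one bit per sample in total. Linear maps do no better: if two linear maps of $n$ bits have total rank above $n$, their outputs contain a common parity, and its two values are correlated. More generally, neither terminal can see the dependence that it has to cancel. We know of no earlier exact scheme that beats time sharing for this source when $0<|\rho|<1$.

We answer the question for nonconstant i.i.d. sources on finite alphabets. Our results are the following.

1) When the joint law $P$ is known, the exact rate region is given by (1) with $H(X_S)$ replaced by
$$\Gamma_P(S):=\min_{\pi}\sum_{x_S}\pi(x_S)\log\frac1{P_S(x_S)},\tag{2}$$
where $\pi$ ranges over the couplings of the marginals $P_i$, $i\in S$ (Theorem 3.9). Each bound is the value of a finite linear program. For two dependent sources with full support, the optimal sum rate is strictly above time sharing and strictly below the joint entropy.

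2) Von Neumann's rule needs no knowledge of the bias. For two terminals with known marginals, we study how much must be known about the correlation. Any finite set of joint laws can be served at the rates of its worst member (Theorem 4.1). An open set of joint laws limits the sum rate to the minimum entropy of a coupling (Theorem 4.3). For two fair signs we obtain the optimal sum rate for every set of possible correlations (Corollary 4.4).

3) Suppose that the exact outputs must also be nearly independent of memoryless side information $X_0$, which determines none of the sources. Then the bounds become $\min\{\Gamma_P(S),H(X_S\mid X_0)\}$ (Theorem 5.2).

The direct parts are existence results. The extractors have long delays, and we make no claim about their efficiency.

The closest earlier work concerns the reverse task, in which terminals synthesize correlated sources exactly from a shared random variable. This exact common information problem was posed by Kumar, Li and El Gamal [11] and studied in [12]. Yu and Tan [13] showed that exactness can increase the rate, using the *maximal* cross-entropy over couplings, and Yu [14] recently proved that their single-letter upper bound is tight. In that problem shared randomness is available for correcting the residual error of an approximate code. Here there is none, and doing without it is the main step of our proof.

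Section 2 defines the problem, and Section 3 derives the rate region. Section 4 treats an unknown correlation. Section 5 adds the tester, in the setting of lotteries. The standard results that we use are stated in the appendix.

We end the introduction with notation. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. For a tuple $x$ and $S\subseteq[m]$ we write $x_S=(x_i)_{i\in S}$. For a tuple of numbers we write $k(S)=\sum_{i\in S}k_i$. The length of a string $y$ is $|y|$. Statistical distance is denoted by $\mathrm d$, and $U$ is the uniform law on the finite set at hand. In (2), $0\log(1/0)=0$ and $c\log(1/0)=\infty$ for $c>0$.

## 2 Problem Formulation

Even for one source, a fixed-length deterministic map cannot be exact at a rate above the min-entropy. We therefore let the output length vary, as in [1], [2].

**Definition 2.1 (Correlated sources).** Let $P$ be a law on a product $\mathcal X_1\times\dots\times\mathcal X_m$ of finite alphabets, with marginals $P_i$ and $P_S$. We assume that no $P_i$ is a point mass. At times $1,2,\dots$, independent copies of $X=(X_1,\dots,X_m)\sim P$ are drawn. Terminal $i$ observes the $i$th components, and $X_i^n$ denotes the first $n$ of them.

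**Definition 2.2 (Exact extractors).** An *extractor* for terminal $i$ is a map $\varphi_i$ from finite strings over $\mathcal X_i$ to finite binary strings such that $\varphi_i(x)$ is a prefix of $\varphi_i(x')$ whenever $x$ is a prefix of $x'$. Its output is $Y_i=\lim_n\varphi_i(X_i^n)$. The tuple $\varphi=(\varphi_i)_{i\in[m]}$ is *exact for $P$* if every $Y_i$ is almost surely infinite and all the bits of $Y_1,\dots,Y_m$ are mutually independent and fair.

**Definition 2.3 (Exact rate region).** The *rate* of $\varphi_i$ is $\liminf_n \mathrm E|\varphi_i(X_i^n)|/n$. The *exact rate region* $\mathcal R_0(P)$ is the closure of the set of $R\in[0,\infty)^m$ for which some exact tuple has rates at least $R_1,\dots,R_m$.

The extractors that we construct also attain their rates almost surely.

Taking $\pi=P_S$ in (2), and using $P_S(x_S)\le P_i(x_i)$, we get
$$0<\max_{i\in S}H(X_i)\le\Gamma_P(S)\le H(X_S).\tag{3}$$
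We call $R$ *interior* if every $R_i$ is positive and $R(S)<\Gamma_P(S)$ for every nonempty $S$.

## 3 One-Shot Bounds and Exact Rate Region

The converse holds at every length. It rests on the observation that the output lengths of exact extractors are feasible for the dual of the transport problem (2).

**Lemma 3.1.** *If $\varphi$ is exact for $P$, then for all $n$ and all nonempty $S$,*
$$\sum_{i\in S}\mathrm E|\varphi_i(X_i^n)|\le n\Gamma_P(S).$$

*Proof.* Fix strings $x_i\in\mathcal X_i^n$, $i\in S$. The event $X_S^n=x_S$ implies that $Y_i$ begins with $\varphi_i(x_i)$ for every $i\in S$. By exactness, the latter event has probability $2^{-\sum_i|\varphi_i(x_i)|}$. Hence
$$\sum_{i\in S}|\varphi_i(x_i)|\le\log\frac1{P_S^n(x_S)}.\tag{4}$$
Average (4) with respect to $\pi^n$, where $\pi$ attains (2). Each term on the left depends on one source only, so its mean is the same as under $P$. ∎

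For the direct part we first lend each terminal a small amount of private randomness. It will later be taken from the source.

**Definition 3.2.** Let $V=(V_i)$ be a tuple of finite random variables. In a *scheme of length $L$ on $V$*, terminal $i$ sees its components of $L$ independent copies of $V$ and has its own tape of fair bits. The tapes are independent of each other and of the samples. The terminal reads its tape bit by bit, halts almost surely, and outputs a binary string of a fixed length $k_i$. Its *rate* is $k_i/L$. Its *cost* is the expected number of tape bits read, divided by $L$. The scheme is *exact* if the outputs are jointly uniform.

Since reading ends at a stopping time, successive runs on one tape behave as if they had independent tapes. By Proposition A.1, a terminal can sample any law on a finite set $\mathcal W$ with at most $\log|\mathcal W|+2$ tape bits on average.

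We begin with a pointwise bound for random bins. A *pure-random-bin map* assigns independent uniform values to the points of its domain.

**Lemma 3.3.** *Let $V=(V_i)_{i\in[m]}$ take values in a finite set $\prod_i\mathcal V_i$. Let $T_i\subseteq\mathcal V_i$ and integers $k_i\ge0$ satisfy*
$$P_{V_S}(v_S)\le2^{-k(S)}\quad\text{for all nonempty $S$ and all }v_S\in\textstyle\prod_{i\in S}T_i .\tag{5}$$
*Let $\Phi_i:\mathcal V_i\to\{0,1\}^{k_i}$ be independent pure-random-bin maps, independent of $V$. Let $j\geq 1$ be an integer and $r=k([m])+m+j$. With probability at least $1-2^{-j}$, for all nonempty $S$ and all $a_S$,*
$$\Pr\{V_i\in T_i\text{ and }\Phi_i(V_i)=a_i\text{ for all }i\in S\mid\Phi\}\le2r^m2^{-k(S)}.$$

*Proof.* Fix $S$ and $a_S$, and put
$$Z=2^{k(S)}\sum_{v\in\prod_{i\in S}T_i}P_{V_S}(v)\,1\{\Phi_i(v_i)=a_i\text{ for all }i\in S\}.$$
Condition on the event that the indicators of $s$ given tuples $v^1,\dots,v^s$ all equal one. For a further tuple $v$, let $J$ be the set of $i\in S$ with $v_i\in\{v_i^1,\dots,v_i^s\}$. The indicator of $v$ has conditional mean $2^{-k(S\setminus J)}$. For a given $J$ there are at most $s^{|J|}$ choices of $v_J$. By (5), the tuples with a given $v_J$ have total probability at most $2^{-k(J)}$. The conditional mean of $Z$ is therefore at most $\sum_{J\subseteq S}s^{|J|}\le(1+s)^m$.

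Expanding $Z^s$ now gives $\mathrm EZ^{s+1}\le(1+s)^m\,\mathrm EZ^s$. Thus $\mathrm EZ^r\le r^{rm}$, and $\Pr\{Z>2r^m\}\le2^{-r}$. There are at most $2^{m+k([m])}$ pairs $(S,a_S)$, so a union bound completes the proof. ∎

**Corollary 3.4.** *Let $R$ be interior and $k_i=\lfloor nR_i\rfloor$. For all large $n$ there is a scheme of length $n$ on $X$, with costs $o(1)$, whose outputs $A_i\in\{0,1\}^{k_i}$ satisfy*
$$\Pr\{A_i=a_i\mid A_1=a_1,\dots,A_{i-1}=a_{i-1}\}\le n^C2^{-k_i}\tag{6}$$
*for all $i$ and $a$. The constant $C$ does not depend on $n$.*

*Proof.* Let $T_i\subseteq\mathcal X_i^n$ consist of the strings whose letter frequencies are within $n^{-1/3}$ of $P_i$. Then $\Pr\{X_i^n\in T_i\}\to1$.

If $x_S\in\prod_{i\in S}T_i$ has positive probability and joint type $\pi$, then $\pi$ is supported in the support of $P_S$, and
$$\log\frac1{P_S^n(x_S)}=n\sum_z\pi(z)\log\frac1{P_S(z)}.$$
As $n\to\infty$, every limit point of such types is a coupling of the $P_i$. By compactness, the right side is at least $n(\Gamma_P(S)-o(1))$, uniformly in $x_S$. So (5) holds for $V_i=X_i^n$ when $n$ is large. Fix maps $f_i$ satisfying the conclusion of Lemma 3.3 with a fixed $j$, say $j=2$.

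Terminal $i$ tosses a private coin with heads probability $1/n$. If it shows heads or if $X_i^n\notin T_i$, the terminal outputs $k_i$ tape bits. Otherwise it outputs $f_i(X_i^n)$. The cost is $o(1)$, and
$$n^{-m}\le2^{k([m])}\Pr\{A=a\}\le2^{m+1}r^m .$$
The lower bound comes from the event that all coins show heads. The upper bound follows by summing over the set $S$ of terminals that use $f_i$. Since $r=O(n)$, these two bounds give (6). ∎

The next lemma removes a shared seed without introducing any error. One terminal is called the *leader* and the others, if any, are *followers*.

**Lemma 3.5.** *Let $p$ be a law on a finite set $\mathcal W$. For each $w\in\mathcal W$, let $\mathcal S_w$ be a scheme of length $L$ on $V$ with output law $K_w$. Suppose that the output lengths do not depend on $w$, and that*

(i) *$\sum_wp(w)K_w=U$;*

(ii) *for every $w$, the followers' outputs are jointly uniform under $K_w$.*

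*Let $k_0$ be the leader's output length. Let $c$ bound the expected number of tape bits read by each follower in each $\mathcal S_w$, and also the $p$-average of that number for the leader. Then for every integer $N\ge1$ there is an integer $F$ with*
$$N\le F\le N+|\mathcal W|(N^{2/3}+1)$$
*and an exact scheme of length $FL$ with the same rates, in which every terminal reads on average at most*
$$F\bigl(c+\log|\mathcal W|+\log F+2\bigr)+k_0\bigl(F-N+N^{2/3}\bigr)\tag{7}$$
*tape bits. This scheme is determined by $p$, $N$ and the schemes $\mathcal S_w$.*

*Proof.* Put $n_w=\lceil Np(w)+N^{2/3}\rceil$ and $F=\sum_wn_w$. Split the samples into $F$ *frames* of length $L$. Label the frames in a fixed way, so that $n_w$ of them carry the label $w$.

Each follower runs its part of $\mathcal S_w$ on every frame with label $w$. It outputs the $F$ results in a uniformly random order, which it chooses privately.

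The leader privately draws independent labels $w_1,w_2,\dots$ from $p$. At step $s$ it takes the first unused frame with label $w_s$, runs its part of $\mathcal S_{w_s}$ on that frame, and outputs the result. It stops after the first step $\tau$ at which all frames of some label have been used. Then $\tau\le F$, and the leader completes its output with $F-\tau$ blocks of $k_0$ tape bits.

*Exactness.* List the frames used by the leader in their order of use, followed by the other frames in their original order. Let $\xi(s)$ be the $s$th frame in this list. Let $O_s$ consist of the leader's $s$th output block and the followers' results on frame $\xi(s)$.

The permutation $\xi$ is a function of the leader's labels. Given these labels, $O_1,\dots,O_F$ are independent. The law of $O_s$ is $K_{w_s}$ for $s\le\tau$, and by (ii) it is $U$ for $s>\tau$. Regard the label sequence as continuing after $\tau$, and define the random laws
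$$\mu_s=K_{w_1}\otimes\dots\otimes K_{w_s}\otimes U^{\otimes(F-s)},\qquad0\le s\le F .$$
By (i), these form a martingale, and $\tau$ is a bounded stopping time. Hence $(O_1,\dots,O_F)$ has law $\mathrm E\mu_\tau=\mu_0=U^{\otimes F}$.

Follower $j$ actually lists the frames in an order $\sigma_j$. Its output is thus obtained from its components of $O_1,\dots,O_F$ through the permutation $\xi^{-1}\sigma_j$. Given the labels and $O_1,\dots,O_F$, these permutations are independent and uniform. They are therefore independent of $(O_1,\dots,O_F)$, and applying them preserves joint uniformity.

*Cost.* A follower reads at most $Fc+\log F!+2$ bits on average. The leader reads on average at most $c+\log|\mathcal W|+2$ bits in each step that it performs, and $k_0(F-\tau)$ bits at the end. If $\tau\le N$, some label $w$ occurs at least $Np(w)+N^{2/3}$ times among $w_1,\dots,w_N$. Chebyshev's inequality gives
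$$\Pr\{\tau\le N\}\le\sum_w\frac{Np(w)}{N^{4/3}}=N^{-1/3}.$$
So $\mathrm E(F-\tau)\le F-N+N^{2/3}$, and (7) follows. ∎

We now show that a new terminal can join a group whose outputs are already exact. It keeps almost all of its worst-case conditional min-entropy, and the group keeps its rates.

**Lemma 3.6.** *Let $A$ be a finite random variable, and let $B=(B_1,\dots,B_d)$, $d\ge0$, be uniform on $\prod_j\{0,1\}^{b_j}$. Suppose that $\Pr\{A=a\mid B=b\}\le2^{-h}$ for all $a,b$. For every $\eta\in(0,h)$ there is an exact scheme on $(A,B_1,\dots,B_d)$ with rates at least $h-\eta,b_1,\dots,b_d$ and with all costs at most $\eta$.*

*Proof.* The holder of $A$ is the leader. Let $t$ be a large integer, and put $k=\lceil(h-\eta)t\rceil$ and $\varepsilon=t^{-2}$. Implied constants do not depend on $t$.

*Step 1: cells.* A *cell* consists of $t$ copies of $(A,B)$. We claim that some map $f$ into $\{0,1\}^k$ satisfies
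$$\bigl|2^k\Pr\{f(A^t)=u\mid B^t=b\}-1\bigr|\le t^{-3}\quad\text{for all }u,b.\tag{8}$$
For a pure-random-bin map, the conditional probability in (8) is a sum of independent terms in $[0,2^{-ht}]$, and the sum has mean $2^{-k}$. By Proposition A.2, a given pair $(u,b)$ violates (8) with probability at most $2\exp(-t^{-6}2^{\eta t}/6)$. There are only $2^{O(t)}$ pairs, which proves the claim.

Call $(f(A^t),B^t)$ the *natural output* of a cell, and let $M$ be its law. Define $Q$ by
$$U=(1-\varepsilon)M+\varepsilon Q .\tag{9}$$
By (8), $|Q/U-1|\le1/t$ pointwise. Hence $Q$ is a probability law.

*Step 2: a short seed.* A *frame* consists of $t$ cells. The seed $w$ is either $0$ or a pair $(l,y)$, where $l\in[t]$ and $y$ lies in the output alphabet of a cell. Its law is
$$p(0)=(1-\varepsilon)^t,\qquad p(l,y)=(1-\varepsilon)^{l-1}\varepsilon Q(y).$$
For $w=0$, all cells give their natural outputs. For $w=(l,y)$, the terminals proceed as follows.

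- The cells before $l$ give their natural outputs.
- In cell $l$, each terminal outputs its component of $y$.
- In the cells after $l$, the followers give their natural outputs and the leader outputs tape bits.

The output laws are $M^{\otimes t}$ and $M^{\otimes(l-1)}\otimes\delta_y\otimes U^{\otimes(t-l)}$, respectively, where $\delta_y$ is the point mass at $y$. Put $G_l=(1-\varepsilon)^lM^{\otimes l}\otimes U^{\otimes(t-l)}$. By (9), the $p$-average of the output laws is
$$G_t+\sum_{l=1}^t(G_{l-1}-G_l)=G_0=U^{\otimes t}.\tag{10}$$

*Step 3: masks.* Whatever the seed, follower $j$ draws one private key $\kappa_j\in\{0,1\}^{tb_j}$ and adds it modulo 2 to each of its $t$ cell outputs. This completes the definition of $\mathcal S_w$. Adding independent keys preserves the uniform law, so (10) gives condition (i) of Lemma 3.5.

Condition (ii) is clear for $w=0$. For $w=(l,y)$, the joint key $\kappa$ makes the followers' output in cell $l$ uniform. Their unmasked outputs in the other cells are jointly uniform and independent of $\kappa$ and of cell $l$, and they remain so after masking. Thus (ii) holds.

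*Step 4: removing the seed.* Follower $j$ reads $tb_j$ tape bits per frame. The leader reads at most $tk$ bits, and only when $w\ne0$, which has probability at most $1/t$. So we may take $c=O(t)$. Also $k_0=tk$ and $|\mathcal W|=2^{O(t)}$.

Apply Lemma 3.5 with $N=(t|\mathcal W|)^3$. Then $\log F=O(t)$ and $F-N+N^{2/3}\le3N/t$, so (7) is $O(tF)$. The resulting exact scheme has length $t^2F$. Its costs are $O(1/t)$ and its rates are $k/t,b_1,\dots,b_d$. ∎

**Remark 3.7.** The construction combines known and new ideas.

1) The splitting (9), and the use of typical sets to control the largest probability ratio, are standard in exact common information [11]–[13]. The moment calculation in Lemma 3.3 follows a familiar method for upper tails of counting variables; see [15].

2) The plan of first shrinking a shared seed and then disposing of it recalls Ahlswede's elimination technique [16]. There the remaining seed is transmitted, which is impossible here.

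3) To our knowledge, the replacement of transmission by fixed labels, masks and private shuffles is new. Its cost is small because a frame contains at most one repaired cell. The seed and the keys then have $O(t)$ bits, while a frame produces on the order of $t^2$ bits.

**Lemma 3.8.** *For every interior $R$ and every $\eta>0$, there is an exact scheme on $X$ of length $L\ge1/\eta$, with rates at least $R_i-\eta$ and costs at most $\eta$.*

*Proof.* Take $A$ from Corollary 3.4, with $n$ so large that $h_i:=k_i-C\log n>1$ for all $i$. We show by induction on $i$ that there is an exact scheme on $(A_1,\dots,A_i)$ with rates at least $h_1-1,\dots,h_i-1$ and costs at most $i$. The case $i=0$ is the empty scheme of length one.

Suppose that the scheme for $i-1$ has length $L'$ and output $B$. This output is computed from $L'$ copies of $(A_1,\dots,A_{i-1})$ and independent tapes. Averaging the $L'$-fold product of (6) therefore gives
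$$\Pr\{A_i^{L'}=a\mid B=b\}\le2^{-L'h_i}.$$
Apply Lemma 3.6 to $(A_i^{L'},B)$, with $1$ in place of $\eta$. Per copy of $A$, terminal $i$ gets rate at least $h_i-1$, the other rates do not decrease, and each cost increases by at most 1. This completes the induction.

Viewed as a scheme on $X$, the scheme for $i=m$ has length at least $n$, rates at least $(h_i-1)/n=R_i-o(1)$, and costs at most $m/n+o(1)$. Take $n$ large. ∎

We can now prove the main result.

**Theorem 3.9.** *For every $m$ and every source $P$ as in Definition 2.1,*
$$\mathcal R_0(P)=\{R\in[0,\infty)^m:R(S)\le\Gamma_P(S)\text{ for all nonempty }S\subseteq[m]\}.$$

*Proof.* Lemma 3.1 gives the inclusion of the left side in the right. By (3), the right side is the closure of its interior points. So fix an interior $R$ and $0<\eta<\min_iR_i$, and take the scheme of Lemma 3.8. It remains to supply its tapes.

For each $i$, choose a letter whose $P_i$-probability $q_i$ lies in $(0,1)$. Put $\nu=\min_iq_i(1-q_i)$, and choose an even integer $\lambda$ with $\eta L/\nu<\lambda\le\eta L/\nu+2$. Divide time into periods. Each period has $L$ *main* positions, followed by $\lambda$ positions *reserved* for each terminal in turn.

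Terminal $i$ records whether its chosen letter occurs at each of its own reserved positions. It applies the rule $01\mapsto0$, $10\mapsto1$ to successive disjoint pairs of these indicators and discards equal pairs. This produces infinite tapes of fair bits. The tapes use disjoint sets of times, so they are independent of each other and of the main samples.

Each terminal runs the scheme on the main samples of periods $1,2,\dots$ in order. It releases the result of run $s$ once period $s$ has ended and the tape bits needed by the first $s$ runs are available. This defines extractors as in Definition 2.2. They are exact, because the runs have independent, jointly uniform results.

By the strong law of large numbers, the first $s$ runs consume at most $(\eta L+o(1))s$ bits of each tape, while $s$ periods produce at least $(\lambda\nu-o(1))s$. Almost surely, therefore, run $s$ is released at the end of period $s$ for all large $s$. The rate of terminal $i$, almost surely and hence also in mean, is at least
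$$\frac{(R_i-\eta)L}{L+m\lambda}\ge\frac{R_i-\eta}{1+m\eta/\nu+2m\eta}.$$
Let $\eta\to0$. ∎

For two terminals, we can say exactly when the theorem improves on time sharing and when exactness is free.

**Corollary 3.10.** *Let $m=2$ and $\Gamma=\Gamma_P(\{1,2\})$. The exact region consists of the nonnegative pairs with*
$$R_1\le H(X_1),\qquad R_2\le H(X_2),\qquad R_1+R_2\le\Gamma .$$
*We have $\Gamma>\max_iH(X_i)$ unless one source is a function of the other. We have $\Gamma=H(X_1,X_2)$ if and only if $P$ has the form $\alpha(x_1)\beta(x_2)$ on its support.*

*Proof.* The region follows from Theorem 3.9 and (3). The objective in (2) equals $H(\pi)+D(\pi\|P)$, and $H(\pi)\ge\max_iH(X_i)$. So $\Gamma=\max_iH(X_i)$ forces $\pi=P$ and $H(X_1,X_2)=\max_iH(X_i)$, which means that one source is a function of the other.

Next, $\Gamma=H(X_1,X_2)$ means that $P$ attains (2). The law $P$ lies in the relative interior of the polytope of couplings supported in its support. Hence it attains (2) if and only if the linear objective is constant on that polytope. Equivalently, $\log P$ is orthogonal to every signed measure on the support with zero marginals. This holds precisely when $\log P$ is, on the support, a function of $x_1$ plus a function of $x_2$. ∎

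**Example 3.11 (Two fair signs).** Let $P(x_1,x_2)=(1+\rho x_1x_2)/4$ on $\{-1,1\}^2$. One of the couplings $x_2=\pm x_1$ is concentrated on pairs of largest probability, so
$$\Gamma=2-\log(1+|\rho|).$$
At $\rho=1/2$, time sharing gives $1$ bit per sample, exact generation gives about $1.415$, and approximate generation gives about $1.811$.

**Example 3.12 (Three terminals).** Let $X$ be uniform on the six nonconstant binary triples. Then $\Gamma_P(S)$ equals $1$, $\log3$ and $\log6$ for $|S|=1,2,3$. Since $2\log3<1+\log6$, the function $\Gamma_P$ is not submodular, unlike entropy. The three pairwise constraints determine the optimal sum rate, which is $\frac32\log3<\log6$.

## 4 Refined Analysis

We now ask whether the terminals must know how their sources are correlated. In this section $m=2$, and the marginals $P_1,P_2$ are fixed and give every letter positive probability. Let $\Pi$ be the set of their couplings.

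The rates of two extractors depend only on the marginals. For nonempty $\mathcal P\subseteq\Pi$, define $\mathcal R_0(\mathcal P)$ as in Definition 2.3, requiring one pair of extractors to be exact for every $P\in\mathcal P$.

**Theorem 4.1.** *If $\mathcal P\subseteq\Pi$ is finite, then $\mathcal R_0(\mathcal P)=\bigcap_{P\in\mathcal P}\mathcal R_0(P)$.*

*Proof.* Only achievability needs proof. Let $R$ be interior for every $P\in\mathcal P$. In Corollary 3.4, choose $j$ with $2^j>|\mathcal P|$, so that the same maps serve all these laws. The first induction step of Lemma 3.8 and the construction of the tapes depend only on the marginals.

It thus suffices to prove Lemma 3.6, with $d=1$, simultaneously for finitely many distinct laws $P_\theta$, $\theta\in\Theta$, of $(A,B)$ that have the same marginals. A union bound gives one map $f$ satisfying (8) for all $\theta$. Equation (9) then defines laws $Q_\theta=(1+e_\theta)U$ with $|e_\theta|\le1/t$.

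We will construct a random label $v$, with $2^{O(t)}$ values and a law not depending on $\theta$. Each label specifies a map of $A^t$ for the leader and a map of $B^t$ for the follower. Under every $\theta$, their joint output averaged over $v$ will have law $Q_\theta$.

Given such a label, use seeds $(l,v)$ in Step 2 and apply these maps to cell $l$. Then (10) holds for each $\theta$. Step 3 uses only that cell $l$ is independent of the other cells and of the key, and Step 4 is unchanged. So the label is all that we need.

*Signs with prescribed correlations.* Let $g=|\Theta|$. For each $\theta$, some polynomial of degree at most $g$ in the letter probabilities equals one at $P_\theta$ and zero at the other laws. Since the probabilities sum to one, it can be made homogeneous of degree $g$. Hence the vectors $(P_\theta^g(z))_{\theta\in\Theta}$ span $\mathbb R^\Theta$, as $z$ ranges over the values of $(A^g,B^g)$.

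The indicator of each $z$ is a linear combination of products $\alpha(A^g)\beta(B^g)$ of $\pm1$-valued functions. So the finite symmetric set of vectors $(\mathrm E_\theta\,\alpha\beta)_{\theta}$ also spans $\mathbb R^\Theta$. Its convex hull contains a cube $[-\gamma,\gamma]^\Theta$, where $\gamma>0$ does not depend on $t$.

For every vector $(c_\theta)$ in this cube, we can therefore choose a random pair of functions $(\alpha,\beta)$ whose values have expected product $c_\theta$ under each $\theta$. Negating both functions with probability $1/2$ makes both signs fair. Their joint law is then $(1+ijc_\theta)/4$ for $i,j\in\{-1,1\}$.

*The label.* Let $\bar e(u)$ be the average of $e_\theta(u,b)$ over $b$. It does not depend on $\theta$, because the law of $f(A^t)$ does not. The average of $e_\theta(u,b)$ over $u$ is zero, because $B^t$ is uniform. Thus $e_\theta'=e_\theta-\bar e$ has zero average in each variable, $|e'_\theta|\le2/t$, and
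$$Q_\theta=\tfrac12(1+2\bar e)U+\tfrac12(1+2e_\theta')U .$$

With probability $1/2$, the label prescribes constant outputs drawn from $(1+2\bar e)U$. Otherwise it consists of independent uniform values $u_1,u_{-1},b_1,b_{-1}$ and a pair $(\alpha,\beta)$ drawn as above for
$$c_\theta=2\sum_{i,j\in\{-1,1\}}ij\,e_\theta'(u_i,b_j).$$
This is possible when $t\ge\max\{g,16/\gamma\}$. The terminals evaluate $\alpha$ and $\beta$ on the first $g$ samples of the cell, and they output $u_\alpha$ and $b_\beta$.

Given $u_i=u$ and $b_j=b$, the mean of $ijc_\theta$ is $2e'_\theta(u,b)$, since the other three terms average to zero. Summing over the four choices of $(i,j)$ shows that $(u_\alpha,b_\beta)$ has law $(1+2e_\theta')U$. The label has $2^{O(t)}$ values, as required. ∎

Infinite families behave differently, because exactness propagates by analytic continuation.

**Lemma 4.2.** *Let $I$ be the intersection of a line with $\Pi$. Suppose that $\varphi$ is exact on a subset of $I$ that accumulates at a coupling with full support. Then $\varphi$ is exact on all of $I$.*

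*Proof.* Parametrize $I$ affinely as $P^{(s)}$, $s\in[0,1]$. Since $I$ contains a coupling with full support, $P^{(s)}$ has full support for $0<s<1$. The endpoints do not, so the accumulation point lies in $(0,1)$.

As in the theory of maximal correlation [17], let $\Lambda_s$ be the conditional expectation operator from mean-zero functions of $X_2$ to mean-zero functions of $X_1$, with their $L^2$ norms. It is affine in $s$, and $\|\Lambda_s\|\le1$ on $[0,1]$. On $(0,1)$ the inequality is strict. Indeed, equality would give nonconstant functions of $X_1$ and of $X_2$ that agree almost surely, which full support excludes.

Fix binary strings $y_1,y_2$. Let $f$ and $g$ be the indicators that $Y_1$ begins with $y_1$ and that $Y_2$ begins with $y_2$. Take the orthogonal decompositions $f=\sum_Jf_J$ and $g=\sum_Jg_J$ over finite sets $J$ of times. Here $f_J$ and $g_J$ depend only on the samples in $J$ and have mean zero in each of them. These decompositions depend only on the marginals, and
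$$\mathrm E_s[fg]=\sum_J\langle f_J,\Lambda_s^{\otimes J}g_J\rangle .$$

Each term is a polynomial in $s$. For complex $s$ with $\|\Lambda_s\|\le1$, it is bounded by $\|f_J\|\|g_J\|$, and these bounds are summable. The sum is therefore continuous on $[0,1]$ and holomorphic near $(0,1)$. It equals $2^{-|y_1|-|y_2|}$ on a set accumulating in $(0,1)$, hence on all of $[0,1]$. Finally, the probability that an output is infinite depends only on the marginals. ∎

This leads to the minimum-entropy coupling, a quantity studied in [18].

**Theorem 4.3.** *If $\mathcal P$ contains a nonempty relatively open subset of $\Pi$, then every $R\in\mathcal R_0(\mathcal P)$ satisfies $R_1+R_2\le\min_{\pi\in\Pi}H(\pi)$.*

*Proof.* The open set contains a coupling with full support, obtained by mixing in a little of $P_1\otimes P_2$. It also contains an initial piece of the segment from that coupling to any other $\pi\in\Pi$. By Lemma 4.2, extractors that are exact on $\mathcal P$ are exact on all of $\Pi$. Apply Lemma 3.1 and (3) to each $\pi$. ∎

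**Corollary 4.4.** *For two fair signs whose correlation is known only to lie in a nonempty set $\Theta\subseteq[-1,1]$, the optimal exact sum rate is*
$$\begin{cases}2-\log\bigl(1+\max_{\rho\in\Theta}|\rho|\bigr)&\text{if $\Theta$ is finite,}\\[2pt] 1&\text{if $\Theta$ is infinite.}\end{cases}$$

*Proof.* The finite case follows from Theorem 4.1 and Example 3.11. An infinite $\Theta$ has an accumulation point. If that point is $\pm1$, Lemma 3.1 bounds the sum rate by $1$. Otherwise Lemma 4.2 gives exactness at $\rho=1$, and the same bound follows. Time sharing attains it. ∎

## 5 Exactly Fair Lotteries with Side Information at the Tester

Yang [10] proposed drawing lotteries from observed random data. Suppose that several organizers do so separately, from correlated data. Exact extractors make all their draws perfectly fair and independent. The draws should also be unpredictable to a tester who holds related data.

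Let $P$ now be the known law of $(X_0,X_1,\dots,X_m)$ on finite alphabets, again sampled independently over time. The tester sees the whole sequence $X_0^\infty$. We assume that $H(X_i\mid X_0)>0$ for all $i\in[m]$.

Exact independence from the tester can be impossible. If $X_0$ and $X_1$ are fair signs with correlation $\rho\ne0$, conditional expectation given $X_0^\infty$ scales each parity of order $l$ by $\rho^l$. It is therefore injective, and no nonconstant bit computed from $X_1^\infty$ is independent of $X_0^\infty$. For the tester we accordingly keep the criterion of [10].

**Definition 5.1.** A tuple $R\in[0,\infty)^m$ is *securely achievable* if, for every $\epsilon>0$, there are exact extractors with rates at least $R$ whose output $Y=(Y_1,\dots,Y_m)$ satisfies
$$\mathrm d(P_{X_0^\infty Y},\,P_{X_0^\infty}\otimes P_Y)\le\epsilon .$$

**Theorem 5.2.** *Under the assumptions of this section, the closure of the set of securely achievable tuples is*
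$$\bigl\{R\in[0,\infty)^m:R(S)\le\min\{\Gamma_P(S),H(X_S\mid X_0)\}\text{ for all nonempty }S\subseteq[m]\bigr\}.$$

*Proof.* 1) *Converse.* Lemma 3.1 gives the bound $\Gamma_P(S)$. For the other bound, put $h=H(X_S\mid X_0)$ and fix $\delta>0$. For $z\in\mathcal X_0^n$, consider the tuples $x_S$ with
$$P^n(x_S\mid z)\ge2^{-n(h+\delta)}\quad\text{and}\quad\sum_{i\in S}|\varphi_i(x_i)|\ge n(h+2\delta).$$
Let $D_z$ be the set of infinite outputs $y_S$ that extend $(\varphi_i(x_i))_{i\in S}$ for some such tuple. There are at most $2^{n(h+\delta)}$ tuples, so $D_z$ has fair-coin measure at most $2^{-n\delta}$. Hence $\Pr\{Y_S\in D_{X_0^n}\}\le\epsilon+2^{-n\delta}$.

The first displayed condition holds for the actual samples with probability $1-o(1)$. So the second holds with probability at most $\epsilon+o(1)$. By (4), the total output length is almost surely at most $C'n$, where $C'$ depends only on $P$. Thus $R(S)\le h+2\delta+C'\epsilon$. Let $\delta,\epsilon\to0$.

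2) *Direct part.* All the bounds are positive, so we may assume that $R$ has positive entries and satisfies them strictly. Fix $0<\eta<\min_iR_i/3$.

By Proposition A.3 and Markov's inequality, the maps $f_i$ in Corollary 3.4 can be chosen so that, in addition, $(X_0^n,(f_i(X_i^n))_i)$ is within distance $o(1)$ of $P_{X_0^n}\otimes U$. The output $A$ differs from $(f_i(X_i^n))_i$ with probability $o(1)$. Proposition A.4 then gives $I(A;X_0^n)=o(n)$.

Let $O$ be the output of the scheme of Lemma 3.8, of length $L$, and let $\ell_i=|O_i|$. It is computed from $L/n$ independent copies of $A$ and further tape bits, so $I(O;X_0^L)=o(L)$ as $n\to\infty$.

Let $G_i$ be the string of all tape bits that terminal $i$ reads in one run. Comparing its law with the law $2^{-2|y|-1}$ on finite binary strings gives $H(G_i)\le2\mathrm E|G_i|+1=o(L)$. Put $Z=(X_0^L,G_1,\dots,G_m)$. For large $n$ we have $I(O;Z)\le\eta L$, and so
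$$H(O_S\mid Z)\ge\ell(S)-\eta L\quad\text{for all nonempty }S.\tag{11}$$

Run the scheme as in Theorem 3.9, and group the runs into batches of sizes $s_0,s_0+1,\dots$. In the batch of size $s$, terminal $i$ applies an equal-bin map from its $s\ell_i$ bits to $\lfloor s(\ell_i-2\eta L)\rfloor$ bits. All bins have the same size, so exactness is preserved.

Apply Proposition A.3 with $r=2^{s\eta L/2}$. By (11) and Proposition A.2, the maps can be chosen so that the output of the batch is within distance $2^{-\Omega(s)}$ of being uniform and independent of that batch's copies of $Z$. The batches are independent and these errors are summable. For large $s_0$, the whole output $Y$ is therefore within $\epsilon$ of being independent of the sequence $Z^\infty$ of all copies of $Z$.

The sequence $Z^\infty$ contains the tester's main samples. It also determines the tapes, since every run reads at least one bit of each. Given the tapes, the samples at reserved positions are independent of $(Y,Z^\infty)$. Hence $X_0^\infty$ and $Y$ are conditionally independent given $Z^\infty$, and the bound $\epsilon$ passes to $X_0^\infty$.

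Each batch is asymptotically negligible compared with the total length of its predecessors. The rates are thus at least $(R_i-3\eta)/(1+m\eta/\nu+2m\eta)$, whatever $\epsilon$ is. Let $\eta\to0$. ∎

## 6 Conclusion

For finite memoryless sources with a known law, exact separate random number generation has a single-letter rate region, in which an optimal transport cost takes the place of joint entropy. Exactness is free for one terminal, but it has a positive price for every dependent pair with full support. For two fair signs, any gain over time sharing requires the correlation to be known up to finitely many possibilities.

We have not determined whether the bound of Theorem 4.3 is always attained, or what the exact region is for sources with memory. Our construction also shuffles exponentially many frames. An explicit construction with short delay would be of interest even for two fair signs.

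## Appendix A: Useful Facts

**Proposition A.1** (Knuth and Yao [5]). *Every law $p$ on a finite set can be sampled exactly by reading fair bits sequentially, with at most $H(p)+2$ bits read on average.*

**Proposition A.2** (Chernoff bounds; see [19]). *Let $Z$ be a sum of independent variables with values in $[0,\beta]$, and let $\mu=\mathrm EZ$. For $0<\delta\le1$,*
$$\Pr\{|Z-\mu|>\delta\mu\}\le2\exp\bigl(-\delta^2\mu/(3\beta)\bigr).$$
*Consequently, by truncation, the average of $s$ i.i.d. nonnegative variables with finite mean falls a fixed amount below that mean with probability exponentially small in $s$.*

An *equal-bin map* onto $\{0,1\}^k$, from a set whose size is a multiple of $2^k$, has preimages of equal size. An *equal-random-bin map* is chosen uniformly among such maps.

**Proposition A.3** (Yang [10, Lemma 3.8]). *Let $V_0$ take at most countably many values and $V_1,\dots,V_m$ finitely many. Let the $\Phi_i$ be independent pure-random-bin or equal-random-bin maps into $\{0,1\}^{k_i}$, independent of $V$. For $r>1$, the mean over $\Phi$ of the distance between the law of $(V_0,(\Phi_i(V_i))_{i\in[m]})$ given $\Phi$ and $P_{V_0}\otimes U$ is at most*
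$$\Pr\bigl\{P_{V_S\mid V_0}(V_S\mid V_0)\ge r^{-1}2^{-k(S)}\text{ for some nonempty }S\bigr\}+\tfrac12\sqrt{(2^m-1)/r}.$$

**Proposition A.4.** *If $A\in\{0,1\}^k$, $Z$ is finite, and $\mathrm d(P_{ZA},P_Z\otimes U)\le\delta$, then $I(A;Z)\le\delta k+1$.*

*Proof.* Couple $A$ with a uniform $A'$ independent of $Z$ so that $\Pr\{A\ne A'\}\le\delta$. By Fano's inequality, $k=H(A'\mid Z)\le H(A\mid Z)+\delta k+1$. Since $H(A)\le k$, the claim follows. ∎
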